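# Sobolev Regularized MMD Flows on the Line with Sampled Targets: A Sharp Threshold and an Entropic Limit

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the Wasserstein gradient flow on $\mathbb R$ of the maximum mean discrepancy (MMD) with negative distance kernel, regularized by the Sobolev term $\frac\lambda2|Q_\mu-Q_\nu|_{H^1(0,1)}^2$ of the quantile functions. Duong, Rux, Stein and Steidl showed that the monotonicity constraint in this flow can be dropped if the target $\nu$ satisfies $Q_\nu'''\le 2/\lambda$. We prove that the constant $2/\lambda$ is the exact threshold for recovering the flow from $n$ samples of $\nu$ at the parametric rate. Consider targets on $[0,1]$ with smooth densities between $\frac12$ and $2$ and with $|Q_\nu'''|\le M$. Start the flow in $\delta_{-1}$ and fix any positive time. Then the minimax error in $W_2$ is of order $n^{-1/2}$ if $\lambda M\le 2$, is of order $n^{-2/5}$ up to logarithms if $2<\lambda M<\infty$, and does not tend to zero if $M=\infty$. Without regularization, the error is $O(n^{-1/2})$ in all three cases. For the same targets, we also show that the flows towards the linearly interpolated sample quantiles converge to the flow of an explicit functional containing an entropy. For a Dirac initial measure, this limit is never the intended flow, not even for the uniform target.

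## 1 Introduction

Wasserstein gradient flows of the maximum mean discrepancy (MMD) move an initial measure towards a target $\nu$, which in machine learning is usually known only through samples. For kernels with Lipschitz gradient, replacing $\nu$ by $n$ samples changes the flow by $O(n^{-1/2})$ on bounded time intervals, see [2]. In this paper, we ask what remains of this stability for the non-smooth kernel $K(x,y):=-|x-y|$ on the line once a Sobolev regularization is added.

Without regularization, this flow is described by a Cauchy problem for quantile functions $Q_\mu\in L_2(0,1)$, see [9, 10]. Its support can only grow, so some mass is always left behind. To let the support move, Duong, Rux, Stein and Steidl [8] added the term $\frac\lambda2\int_0^1|Q_\mu'-Q_\nu'|^2\,ds$ and proved that the resulting flow exists. Their Cauchy problem contains the constraint that quantile functions are increasing. By [8, Proposition 3.6], the constraint can be omitted if
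$$Q_\nu'''\le \frac2\lambda\quad\text{on }(0,1).\tag{1}$$

The explicit flow equation, the limit $\lambda\downarrow0$ and the algorithm in [8] all concern the problem without the constraint. However, (1) is restrictive. For the value $\lambda=10^{-2}$ used in the experiments there, the quantile function of a standard Gaussian violates it already at one standard deviation. One might hope that (1) is only technical, and that the flow depends on the target in much the same way beyond it.

We show that this is not the case. For targets on $[0,1]$ with smooth densities between $\frac12$ and $2$, we obtain the following results.

- **A sharp threshold.** Let the flow start in $\delta_{-1}$ and let $|Q_\nu'''|\le M$. At any fixed time, the best possible worst-case error from $n$ samples is of order $n^{-1/2}$ if $\lambda M\le2$, and of order $n^{-2/5}$ up to logarithms if $2<\lambda M<\infty$. For $M=\infty$, no estimator is uniformly consistent. See Theorem 3.1, which also covers smoother classes.
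- **Sensitivity to oscillations.** We construct a target with equality in (1) on an interval. The flow from $\delta_{-1}$ reacts to the $L_1$-norm of a small perturbation of $Q_\nu'$ inside this interval, however fast the perturbation oscillates, see Proposition 3.5.
- **An entropic limit.** If $Q_\nu$ is replaced by the linearly interpolated sample quantiles, the flows converge as $n\to\infty$, but the Sobolev term turns partly into an entropy. We also characterize when the limit is the intended flow, see Theorem 4.1.

Recent works on non-smooth kernels [7, 14] treat the unregularized flow, and the Sobolev regularization in [15] is a different one. Minimizing movement schemes with an estimated parameter were analyzed in [17]. We are not aware of earlier results on the dependence of the flow from [8] on its target.

Our statistical argument follows the moment matching method of Lepski, Nemirovski and Spokoiny [11]. Priors whose mean absolute values differ by a large factor, as needed here, were used for tolerant testing in [6]. We also use the Dirichlet quotient technique from backward uniqueness [1], the exponential representation of spacings [13], and the classical homogenization of one-dimensional integrals by averaging their conjugates, see [4]. The main new step is Proposition 3.5, which finds a non-smooth functional of the target inside the flow.

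**Outline of the paper.** Section 2 recalls the regularized flow and provides two stability estimates. Section 3 contains the threshold result and its proof, and Section 4 deals with interpolated sample quantiles. The appendix supplies a moment construction and the facts on gradient flows that we use.

## 2 Regularized MMD Flows on the Line

In this section, we fix the notation and estimate how the flow changes with the target. We write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the norm and inner product of $L_2(0,1)$, and $\|\cdot\|_p$ for the other $L_p$-norms. A prime denotes the derivative in $s\in(0,1)$, and $x_\pm:=\max\{\pm x,0\}$. The constant $\lambda>0$ is fixed throughout.

### 2.1 Flows of quantile functions

For $\mu\in\mathcal P_2(\mathbb R)$, let $R_\mu^+(x):=\mu((-\infty,x])$ and $R_\mu^-(x):=\mu((-\infty,x))$. We write $R_\mu$ if the two agree. The quantile function is $Q_\mu(s):=\min\{x:R^+_\mu(x)\ge s\}$. The map $\mu\mapsto Q_\mu$ is an isometry from $(\mathcal P_2(\mathbb R),W_2)$ onto the cone $\mathcal C(0,1)\subset L_2(0,1)$ of increasing functions, and $\mu=(Q_\mu)_\#\Lambda$ with the Lebesgue measure $\Lambda$ on $(0,1)$.

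The functional
$$F_\nu(u):=\int_0^1\Big((1-2s)u(s)+\int_0^1|u(s)-Q_\nu(r)|\,dr\Big)ds$$
is convex and $2$-Lipschitz on $L_2(0,1)$, and $F_\nu(Q_\mu)-F_\nu(Q_\nu)=\mathrm{MMD}_K^2(\mu,\nu)$. By [8, Lemma 3.1], the subdifferential $\partial F_\nu(u)$ consists of the functions $2\rho-2s$ with $R_\nu^-(u)\le\rho\le R_\nu^+(u)$.

Let $F_H(u):=\frac\lambda2\|u'\|^2$ on $H^1(0,1)$ and $F_H:=\infty$ elsewhere. Then $\partial F_H=\lambda A$, where $Au=-u''$ with homogeneous Neumann conditions. With the indicator function $I_{\mathcal C(0,1)}$ of the cone, set
$$G_\nu:=F_\nu+F_H(\cdot-Q_\nu),\qquad E_\nu:=G_\nu+I_{\mathcal C(0,1)},\qquad \mathcal D:=\mathcal C(0,1)\cap H^1(0,1).$$
The functional $E_\nu$ is called $\widetilde F_\nu^-$ in [8]. For every $\nu\in\mathcal P_2(\mathbb R)$, the unconstrained functional $G_\nu$ is convex and lower semicontinuous (lsc) with dense domain. Hence it has a gradient flow $u^\nu$ from any initial datum $g_0$, see Appendix A.2.

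**Theorem 2.1** ([8, Theorem 3.4 and Proposition 3.6]). *Let $Q_\nu,g_0\in\mathcal D$. Then $E_\nu$ has a unique gradient flow $g^\nu\in H^1_{\rm loc}([0,\infty);L_2(0,1))$ starting in $g_0$, and $\gamma^\nu_t:=g^\nu(t)_\#\Lambda$ is the Wasserstein gradient flow of $\mu\mapsto E_\nu(Q_\mu)$. If $Q_\nu\in C^3([0,1])$ satisfies (1), then $g^\nu=u^\nu$.*

Since $F_\nu$ is continuous, the sum rule for subdifferentials applies. Thus, for a.e. $t$, the flow $g=g^\nu$ satisfies
$$\langle\partial_tg+2\rho-2s,\,v-g\rangle+\lambda\langle g'-Q_\nu',\,v'-g'\rangle\ge0\qquad\text{for all }v\in\mathcal D,\tag{2}$$
with some $\rho$ between $R_\nu^-(g)$ and $R_\nu^+(g)$.

### 2.2 Dependence on the target

For $M\in[0,\infty]$, let $\mathcal T_M$ be the set of measures $\nu$ with
$$Q_\nu\in C^\infty([0,1]),\quad Q_\nu(0)=0,\quad Q_\nu(1)=1,\quad \tfrac12\le Q_\nu'\le2,\quad \|Q_\nu'''\|_\infty\le M.$$
Thus $\mathcal T_\infty$ consists of all smooth densities on $[0,1]$ with values in $[\frac12,2]$. For these targets, both $Q_\nu$ and $R_\nu$ are $2$-Lipschitz. For an integer $k\ge2$ and $0\le B<\infty$, we further set
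$$\mathcal T_M^{k,B}:=\{\nu\in\mathcal T_M:\|Q_\nu^{(k+1)}\|_\infty\le B\}.$$

**Lemma 2.2.** *Let $\nu\in\mathcal T_\infty$, let $\hat\nu$ be a probability measure on $[0,1]$, and let all flows start in the same $g_0\in\mathcal D$.*

*(i) It holds $\|u^\nu(t)-u^{\hat\nu}(t)\|\le(4+10t)\,\|R_\nu-R^+_{\hat\nu}\|_\infty$.*

*(ii) If $Q_{\hat\nu}\in\mathcal D$ and $Q_{\hat\nu}(0)=0$, then $\|g^\nu(t)-g^{\hat\nu}(t)\|\le(8t+\sqrt{\lambda t})\,\|Q_\nu'-Q_{\hat\nu}'\|$.*

*Proof.* Put $\Delta:=\|R_\nu-R_{\hat\nu}^+\|_\infty$ and $\Psi:=Q_\nu-Q_{\hat\nu}$. The Lipschitz bounds on $Q_\nu$ and $R_\nu$ give $\|\Psi\|_\infty\le2\Delta$ and $\Delta\le2\|\Psi\|_\infty$.

(i) The function $e:=u^\nu-u^{\hat\nu}-\Psi$ solves
$$\partial_te+\lambda Ae=-2\big(R_\nu(u^\nu)-\hat\rho\big),\qquad e(0)=-\Psi,\tag{3}$$
where $|\hat\rho-R_\nu(u^{\hat\nu})|\le\Delta$. By monotonicity, $\langle R_\nu(u^\nu)-R_\nu(u^{\hat\nu}+\Psi),e\rangle\ge0$. Moreover, $|R_\nu(u^{\hat\nu}+\Psi)-\hat\rho|\le5\Delta$. Hence $\frac12\frac d{dt}\|e\|^2\le10\Delta\|e\|$, so that $\|e(t)\|\le(2+10t)\Delta$. Adding $\|\Psi\|\le 2\Delta$ gives the claim.

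(ii) Let $d:=g^\nu-g^{\hat\nu}$. We test (2) for each flow with the other one and add the results:
$$\tfrac12\tfrac d{dt}\|d\|^2\le2\Delta\|d\|-\lambda\langle d'-\Psi',d'\rangle\le2\Delta\|d\|+\tfrac\lambda4\|\Psi'\|^2.$$
Thus $S:=\max_{[0,t]}\|d\|$ satisfies $S^2\le4t\Delta S+\lambda t\|\Psi'\|^2$, which gives $S\le4t\Delta+\sqrt{\lambda t}\,\|\Psi'\|$. Finally, $\Delta\le2\|\Psi'\|$ because $\Psi(0)=0$. $\square$

## 3 Estimation of the Flow from Samples

In this section, all flows start in $\delta_{-1}$, i.e., $g_0\equiv-1$, as in [8, Example 3.7]. We fix a time $T>0$ and consider the minimax risk
$$\mathcal R_n(\mathcal T):=\inf_{\hat\gamma}\ \sup_{\nu\in\mathcal T}\ \mathbb E\,W_2\big(\hat\gamma(X_1,\dots,X_n),\gamma_T^\nu\big).$$
Here $X_1,\dots,X_n$ are independent samples of $\nu$, and $\hat\gamma$ ranges over all measurable maps into $\mathcal P_2(\mathbb R)$.

**Theorem 3.1** (Sharp threshold). *Let $\lambda,T>0$ and $M\in[0,\infty]$. There are constants $c,C>0$ such that the following holds for all $n\ge2$.*

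*(i) If $\lambda M\le2$, then $c\,n^{-1/2}\le\mathcal R_n(\mathcal T_M)\le C\,n^{-1/2}$.*

*(ii) If $2<\lambda M<\infty$, then $c\,n^{-2/5}(\log n)^{-3}\le\mathcal R_n(\mathcal T_M)\le C\,n^{-2/5}$.*

*(iii) If $M=\infty$, then $\mathcal R_n(\mathcal T_M)\ge c$.*

*Moreover, for each integer $k\ge2$ there is $B_0=B_0(\lambda,k)$ with the following property. For $B>B_0$, statements (i) and (ii) hold for $\mathcal T_M^{k,B}$, with $2/5$ replaced by $k/(2k+1)$ and constants depending also on $k$ and $B$.*

The exponent $k/(2k+1)$ is that of estimating a density with $k$ bounded derivatives. Beyond the threshold, a single snapshot of the flow is therefore, up to logarithms, as hard to recover in $W_2$ as the density of $\nu$ is in $L_2$.

We will obtain $B_0(\lambda,2)=2/\lambda$, so (ii) is the special case $k=2$, $B=M$. We first prove the upper bounds and part (i). Then we analyze the flow near a target with equality in (1), and finally we deduce the remaining lower bounds. Constants $c,C>0$ may change from line to line.

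### 3.1 Upper bounds and the parametric regime

All our lower bounds use the following standard reduction to a test between two priors, cf. [16, Section 2.7.4].

**Lemma 3.2.** *Let $\bar\gamma\in\mathcal P_2(\mathbb R)$ and $\varrho>0$, and let $\Pi_0,\Pi_1$ be finitely supported probability measures on $\mathcal T$ with*
$$\Pi_0\big(W_2(\gamma^\nu_T,\bar\gamma)\le\varrho\big)\ge\tfrac78,\qquad\Pi_1\big(W_2(\gamma^\nu_T,\bar\gamma)\ge3\varrho\big)\ge\tfrac78.$$
*If the mixtures $\mathbb P_i:=\int\nu^{\otimes n}\,d\Pi_i(\nu)$ have total variation distance $\mathrm{TV}(\mathbb P_0,\mathbb P_1)\le\frac14$, then $\mathcal R_n(\mathcal T)\ge\varrho/4$.*

*Proof.* Given $\hat\gamma$, decide for $\Pi_1$ if $W_2(\hat\gamma,\bar\gamma)>2\varrho$. The two error probabilities sum to at least $\frac34$. Each exceeds the probability of $W_2(\hat\gamma,\gamma_T^\nu)\ge\varrho$ under the respective prior by at most $\frac18$. Hence this event has probability at least $\frac14$ under one of the priors. $\square$

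*Proof of Theorem 3.1(i).* Let $\hat\nu$ be the empirical measure of the sample and put $\hat\gamma:=u^{\hat\nu}(T)_\#\Lambda$. Since $g^\nu=u^\nu$ by Theorem 2.1, Lemma 2.2(i) yields
$$W_2(\hat\gamma,\gamma_T^\nu)\le\|u^{\hat\nu}(T)-u^\nu(T)\|\le(4+10T)\|R_\nu-R_{\hat\nu}^+\|_\infty.$$
The right-hand side has expectation $O(n^{-1/2})$ by the Dvoretzky–Kiefer–Wolfowitz inequality $\mathbb P(\|R_\nu-R^+_{\hat\nu}\|_\infty>x)\le2e^{-2nx^2}$, see [12].

For the lower bound, let $\nu_0$ be the uniform distribution on $[0,1]$, and let $Q_{\nu_1}(s):=s+a(s^2-s)$ with $a:=1/(8\sqrt n)$. Both targets lie in all our classes. Their densities differ by at most $2a$, so Pinsker's inequality gives $\mathrm{TV}(\nu_0^{\otimes n},\nu_1^{\otimes n})\le\sqrt{2na^2}\le\frac14$.

Write $g^{\nu_1}-g^{\nu_0}=a(s^2-s)+e$. Then $e$ solves (3), and by Lemma 2.2 its initial value and right-hand side have norm at most $Ca$ on $[0,T]$. Duhamel's formula and the operator bound $\|A^{3/4}\exp(-rA)\|\le r^{-3/4}$ imply $\|A^{3/4}e(T)\|\le Ca$.

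On the other hand, $\int_0^1(s^2-s)\cos(j\pi s)\,ds=2/(j\pi)^2$ for even $j\ge2$, so $s^2-s\notin\operatorname{dom}A^{3/4}$. This function therefore has positive distance from the closed symmetric set $\{v:\|A^{3/4}v\|\le C\}$. Hence $\|g^{\nu_1}(T)-g^{\nu_0}(T)\|\ge ca$, and Lemma 3.2 applies with one-point priors. $\square$

*Proof of the upper bound in Theorem 3.1(ii).* The densities $f=1/(Q_\nu'\circ R_\nu)$ of the targets in $\mathcal T_M^{k,B}$ are uniformly bounded in $C^k([0,1])$. Consider the piecewise polynomials of degree less than $k$ on $N:=\lceil n^{1/(2k+1)}\rceil$ equal subintervals. Estimate the coefficients of $f$ in an orthonormal basis of this space by sample means. The bias has norm at most $CN^{-k}$, and the total variance is at most $2kN/n$.

Now project this estimate onto the closed convex set of probability densities with values in $[\frac12,2]$. This does not increase the error, so the result $\hat f$ satisfies $\mathbb E\|\hat f-f\|\le Cn^{-k/(2k+1)}$. For the corresponding measure $\hat\nu$, we have $\|Q_{\hat\nu}-Q_\nu\|_\infty\le2\|\hat f-f\|$. Since $f$ is Lipschitz, it follows that
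$$\|Q_{\hat\nu}'-Q_\nu'\|\le4\|(\hat f-f)\circ Q_{\hat\nu}\|+4\|f\circ Q_{\hat\nu}-f\circ Q_\nu\|\le C\|\hat f-f\|.$$
By Lemma 2.2(ii), the estimator $\hat\gamma:=\gamma_T^{\hat\nu}$ has the claimed risk. $\square$

### 3.2 Flows near a critical target

We begin with an explicit form of the constrained equation which does not require (1). Let $(P_\tau)_{\tau\ge0}$ be the heat semigroup on $(0,1)$ with homogeneous Dirichlet conditions.

**Lemma 3.3.** *For $\nu\in\mathcal T_\infty$, put $g:=g^\nu$, $q:=Q_\nu'$ and*
$$b(s):=q(s)+\frac{s(1-s)}\lambda,\qquad y(t,s):=\frac1\lambda\int_0^s\big(\partial_tg(t,r)+2R_\nu(g(t,r))-2r\big)\,dr.$$
*There are $C,t_0>0$, depending only on $\lambda$, with the following properties.*

*(i) For a.e. $t>0$, it holds $y(t)\in H_0^1(0,1)$, $\|y(t)\|_{H^1}\le C(1+t^{-1/2})$ and $g'=(q+y)_+$.*

*(ii) With $\tau=\lambda t$, the function $V(\tau,s):=\int_0^s(g(t,r)+1-t)\,dr$ lies in $H^1(0,\lambda t_0;H^1_0(0,1))$, and $V(0)=0$. For a.e. $\tau\le\lambda t_0$, we have $V(\tau)\in C^2([0,1])$ and*
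$$V''=g',\qquad\partial_\tau V-V''=-b-(q+y)_-\qquad\text{on }[0,1].$$

*(iii) If $g^\nu=u^\nu$, then $g'=q+y$ for a.e. $t>0$, and $g'(t)=b-P_{\lambda t}b$ for $t\le t_0$.*

*Proof.* (i) Choosing $v=g\pm1$ in (2) gives $y(t,1)=0$. After an integration by parts, (2) reads $\langle g'-q-y,v'-g'\rangle\ge0$ for all nonnegative $v'\in L_2(0,1)$. This means $g'=(q+y)_+$.

Both $F_\nu$ and $E_\nu$ are minimal at $Q_\nu$, and $E_\nu(g_0)-E_\nu(Q_\nu)\le C_0:=4+2\lambda$. The energy identity and the monotonicity of the speed from Appendix A.2 yield
$$t\|\partial_tg(t)\|^2\le C_0,\qquad\|g(t)-g_0\|^2\le C_0t,\qquad\tfrac\lambda2\|g'(t)-q\|^2\le C_0.\tag{4}$$
The first inequality gives the bound on $y$.

(ii) Combine (4) with the inequality $\|v\|_\infty^2\le\|v\|^2+2\|v\|\|v'\|$ for $v=g(t)-g_0$. This gives $t_0=t_0(\lambda)>0$ such that $g<0$ on $[0,t_0]\times[0,1]$. There $R_\nu(g)=0$, and hence $\partial_\tau V=y-s(1-s)/\lambda=q+y-b$. The claims now follow from (i).

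(iii) The unconstrained equation states that $y'=(g-Q_\nu)''$ and that $(g-Q_\nu)'$ vanishes at the boundary. Thus $y=g'-q$ and $(q+y)_-=0$. By (ii), $V(\tau)=-\int_0^\tau P_rb\,dr$, so that $V''=b-P_\tau b$. $\square$

**Remark 3.4** (Necessity of (1)). Suppose that $\nu\in\mathcal T_\infty$ and that $u^\nu$ stays in $\mathcal C(0,1)$. Then $u^\nu=g^\nu$, since $\partial G_\nu\subseteq\partial E_\nu$ on the cone. By Lemma 3.3(iii), $b-P_\tau b\ge0$ for small $\tau$. Dividing by $\tau$ and letting $\tau\downarrow0$ gives $b''\le0$ in $(0,1)$, which is (1). So for these targets, the sufficient condition of [8] for the invariance of the cone is also necessary. $\square$

Next we construct a critical target. Let
$$\ell:=\min\{\tfrac18,\tfrac\lambda{40}\},\qquad J:=[\tfrac12-\ell,\tfrac12+\ell].$$
Choose a smooth function $\eta:[0,1]\to[0,1]$ with $\eta=1$ on $[\frac12-2\ell,\frac12+2\ell]$ and $\int_0^1\eta\le5\ell$. Define $q_*$ by
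$$q_*''=\tfrac2\lambda\,\eta,\qquad q_*'(0)=0,\qquad\int_0^1q_*=1.$$
Then $0\le q_*'\le\frac14$ and $\frac34\le q_*\le\frac54$. Hence $Q_*(s):=\int_0^sq_*$ is the quantile function of a target $\nu_*\in\mathcal T_{2/\lambda}$. We mark all objects belonging to $\nu_*$ by a star. Note that Lemma 3.3(iii) applies to $\nu_*$, and that $b_*$ is affine within distance $\ell$ of $J$.

**Proposition 3.5.** *There are $\varepsilon_0\in(0,1)$ and $c,C>0$, depending only on $\lambda$ and $T$, such that the following holds. Let $\nu\in\mathcal T_\infty$, let $\Psi:=Q_\nu-Q_*$ be supported in $J$, and let $\psi:=\Psi'$ satisfy $0<\|\psi\|_\infty\le\varepsilon_0$. Then*
$$c\,\frac{\|\psi\|_1}{\log(1/\|\psi\|_1)}-C\|\Psi\|_\infty\ \le\ W_2(\gamma_T^\nu,\gamma_T^{\nu_*})\ \le\ C\|\psi\|_1.$$

*Proof.* Let $t_1:=\min\{t_0,T\}$ and $\tau_1:=\lambda t_1$. By Lemma 3.3, the difference $Z:=V_*-V$ satisfies
$$\partial_\tau Z-Z''=\psi+(q+y)_-,\qquad Z''=g_*'-g'\tag{5}$$
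for a.e. $\tau\le\tau_1$, with zero initial and boundary values.

We split $Z=Y+U$, where $Y(\tau):=\int_0^\tau P_r\psi\,dr$. Let $\chi\in H_0^1(0,1)$ solve $-\chi''=\psi$, so that $\chi'=\int_0^1\Psi-\Psi$. Then $Y(\tau)=(I-P_\tau)\chi$. Expanding in a sine series, we get
$$\|Y(\tau)\|_\infty\le\|Y'(\tau)\|\le\|\chi'\|\le\|\Psi\|_\infty.\tag{6}$$
The remainder $U$ is the contribution of the constraint. It solves the heat equation with the source $(q+y)_-\ge0$. Therefore $U\ge0$, and
$$\omega(\tau):=\int_0^1U(\tau,s)\sin(\pi s)\,ds$$
has the property that $e^{\pi^2\tau}\omega(\tau)$ is increasing. We first estimate $\omega_1:=\omega(\tau_1)$ from both sides, and then compare it with the distance of the flows at time $T$.

*Step 1: Upper bound for $\omega_1$.* For $\alpha>0$, let $\bar Z\in C^2([0,1])$ solve $-\bar Z''=|\psi|+\alpha$ with zero boundary values. Then $0\le\bar Z\le\frac14(\|\psi\|_1+\alpha)$. The function
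$$z(\tau):=\max_{s\in[0,1]}\big(Z(\tau,s)-\bar Z(s)\big)$$
is absolutely continuous with $z(0)=0$. For a.e. $\tau$, its derivative equals $\partial_\tau Z(\tau,s)$ at any maximizer $s$, because $Z$ is a.e. differentiable with values in $C([0,1])$.

If $z(\tau)>0$, then the maximizer is an interior point, and $Z''\le-|\psi|-\alpha$ there. At this point $g'=g_*'-Z''>0$, so $(q+y)_-=0$, and (5) gives $\partial_\tau Z\le-\alpha$. Hence $z\le0$ on $[0,\tau_1]$. Letting $\alpha\downarrow0$ and using (6), we obtain
$$\omega_1\le\tfrac14\|\psi\|_1+\|\Psi\|_\infty\le2\|\psi\|_1.\tag{7}$$

*Step 2: Lower bound for $\omega_1$.* The function $P_\tau b_*$ is the convolution of the odd $2$-periodic extension of $b_*$ with a centered Gaussian of variance $2\tau$. For $s\in J$, the function $b_*$ is affine on $[s-\ell,s+\ell]$, so only the Gaussian tail contributes to $b_*(s)-P_\tau b_*(s)$. Given $\theta\in(0,\tau_1]$, Lemma 3.3(iii) therefore shows
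$$g_*'\le\kappa:=4\|b_*\|_\infty e^{-\ell^2/(4\theta)}\qquad\text{on }J\text{ for }\tau\le\theta.$$
We use the first equation in (5) on $\{\psi\ge0\}$, and the second one together with $g'\geq 0$ on $\{\psi<0\}\subset J$. This gives
$$\mathbf 1_{\{\psi\ge0\}}\,\partial_\tau Z-Z''\ge\psi_+-\kappa\qquad\text{for a.e. }\tau\le\theta.$$
Multiply by $\sin(\pi s)$ and integrate over $(0,\theta)\times(0,1)$. We have $\int\psi_+=\frac12\|\psi\|_1$ since $\int\psi=0$, and $\sin(\pi s)\ge\frac12$ on $J$. Using also $Z\le U+\|\Psi\|_\infty$ and $U\ge0$, we find
$$\theta\big(\tfrac14\|\psi\|_1-\kappa\big)\le\omega(\theta)+\pi^2\int_0^\theta\omega\,d\tau+(1+\pi^2\theta)\|\Psi\|_\infty\le e^{\pi^2\tau_1}\big(\omega_1+\|\Psi\|_\infty\big).$$
The last step uses $\omega(\tau)\le e^{\pi^2(\tau_1-\tau)}\omega_1$.

Now choose $\theta:=\ell^2/(8\log(1/\|\psi\|_1))$, so that $\kappa=4\|b_*\|_\infty\|\psi\|_1^2$. If $\varepsilon_0$ is small, then $\theta\le\tau_1$ and $\kappa\le\frac18\|\psi\|_1$. Thus
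$$\omega_1\ge c\,\frac{\|\psi\|_1}{\log(1/\|\psi\|_1)}-\|\Psi\|_\infty.\tag{8}$$

*Step 3: The constraint is inactive on $[t_1/2,T]$.* The function $p:=g_*'=q_*+y_*\ge0$ belongs to $L_2(0,T;H^1)\cap H^1(0,T;H^{-1})$, and its boundary values are at least $\frac12$. Differentiating $\partial_tg_*=\lambda y_*'-2R_*(g_*)+2s$ in $s$ gives, in the weak sense,
$$\partial_tp-\lambda p''=2-\lambda q_*''-2(R_*\circ g_*)'\ge-4p.$$
The weak maximum principle yields $e^{4t}p(t)\ge\frac12(1-P_{\lambda t}1)$. Hence $p\ge c_1>0$ on $[t_1/2,T]\times[0,1]$.

For a.e. $t\in[t_1/2,T]$, the function $w:=(q_*+y)_+-p$ satisfies
$$\|w\|_{H^1}\le C,\qquad \|w-(g-g_*)'\|_\infty\le\varepsilon_0$$
by Lemma 3.3(i). By Lemma 2.2(ii), it therefore has a primitive $v$ with $\|v\|\le C\varepsilon_0$. The interpolation inequality $\|v'\|_\infty\le C\|v\|_{H^2}^{3/4}\|v\|^{1/4}$ gives $\|w\|_\infty\le C\varepsilon_0^{1/4}$. For small $\varepsilon_0$, we conclude that $g'\ge c_1/2$. Consequently,
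$$g'=q+y>0\quad\text{on }[0,1]\qquad\text{for a.e. }t\in[t_1/2,T].\tag{9}$$

*Step 4: The difference persists up to time $T$.* By (9), we have $U(\tau_1)=P_{\tau_1/2}U(\tau_1/2)$. Since $U\ge0$ and $|\sin(j\pi s)|\le j\sin(\pi s)$, the $j$-th sine coefficient of $U(\tau_1/2)$ is at most $Cj\omega_1$ in modulus. Therefore
$$\omega_1\le\|U'(\tau_1)\|\le\|U'(\tau_1)\|_{H^1}\le C\omega_1.\tag{10}$$

Let $e:=g-g_*-\Psi$. On $[t_1,T]$, we have $e'=y-y_*\in H_0^1(0,1)$ by (9), and so
$$\partial_te+\lambda Ae=-2\big(R_\nu(g)-R_*(g_*)\big)=-\beta e+r.$$
Here $\beta e:=2(R_*(g_*+e)-R_*(g_*))$ with a measurable coefficient $0\le\beta\le4$, and $|r|\le8\|\Psi\|_\infty$. Further, $e(t_1)=-U'(\tau_1)-Y'(\tau_1)-\Psi$. Let $v$ solve
$$\partial_tv+\lambda Av=-\beta v,\qquad v(t_1)=-U'(\tau_1).$$
The energy estimate for $e-v$ and (6) give
$$\|g(T)-g_*(T)-v(T)\|\le(3+8T)\|\Psi\|_\infty.\tag{11}$$

We claim that $c\,\omega_1\le\|v(T)\|\le C\omega_1$. The upper bound follows from (10), since $\|v\|$ is decreasing. For the lower bound, let $\omega_1>0$. As long as $v\ne0$, set $\Gamma:=\lambda\|v'\|^2/\|v\|^2$ and $f:=\lambda Av-\Gamma v$. Since $f\perp v$, we have
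$$\frac{d\Gamma}{dt}=\frac{2\langle f,\partial_tv\rangle}{\|v\|^2}=\frac{-2\|f\|^2-2\langle f,\beta v\rangle}{\|v\|^2}\le8,\qquad\frac d{dt}\log\|v\|\ge-\Gamma-4.$$
By (10), $\Gamma(t_1)\le C$. Hence $v$ does not vanish on $[t_1,T]$, and $\|v(T)\|\ge c\|v(t_1)\|\ge c\,\omega_1$. Together with (7), (8), (11) and $\|\Psi\|_\infty\le\|\psi\|_1$, this proves the proposition. $\square$

### 3.3 Lower bounds beyond the threshold

By Proposition 3.5, an accurate estimator of the flow would reveal the approximate size of $\|\psi\|_1$. We hide this size from the sample by means of the following lemma, which is proved in Appendix A.1.

**Lemma 3.6.** *For $m\in\mathbb N$ and $0<\sigma\le\frac12$, there are random variables $\xi^{(0)},\xi^{(1)}$ with finitely many values in $[-1,1]$ whose moments agree up to order $2m$, and such that*
$$\mathbb E|\xi^{(0)}|\le\frac{2\sigma^2(1+\log m)}m,\qquad\mathbb E|\xi^{(1)}|\ge\frac\sigma{2m}.$$

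*Proof of the lower bounds in Theorem 3.1(ii) and (iii).*

*Step 1: The targets.* Fix $\phi\in C_c^\infty(0,1)$ with $|\phi|\le1$, $\int\phi=0$ and $\|\phi\|_1\ge\frac12$. Divide $J$ into $N$ cells $[s_j,s_j+h]$ of length $h:=2\ell/N$. For $0<\varepsilon\le\min\{\frac14,\frac{\varepsilon_0}2\}$ and $\xi\in[-1,1]^N$, put
$$\zeta:=\varepsilon\sum_{j=1}^N\xi_j\,\phi\Big(\frac{\cdot-s_j}h\Big),\qquad\Theta(s):=s+\int_0^s\zeta,\qquad Q_{\nu_\xi}:=Q_*\circ\Theta^{-1}.$$
Thus $\nu_\xi$ is the image under $Q_*$ of the density $1+\zeta$. Since $Q_{\nu_\xi}'\circ\Theta=q_*/(1+\zeta)\in[\frac35,\frac53]$, it belongs to $\mathcal T_\infty$.

The map $\Theta$ fixes the endpoints of all cells and is the identity outside $J$. Hence $\Psi:=Q_{\nu_\xi}-Q_*$ is supported in $J$, and we have $\|\Theta-\mathrm{id}\|_\infty\le\varepsilon h$ and $\|\Theta-\mathrm{id}\|_1\le h\|\zeta\|_1$. The derivative $\psi=\Psi'$ satisfies
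$$(\psi\circ\Theta)\,\Theta'=q_*-q_*\circ\Theta-(q_*\circ\Theta)\,\zeta.$$
With the bounds on $q_*$ and $q_*'$, and with $a_\xi:=\frac1N\sum_j|\xi_j|$, we obtain
$$\|\Psi\|_\infty\le2\varepsilon h,\qquad\|\psi\|_\infty\le2\varepsilon,\qquad\tfrac12\ell\varepsilon a_\xi\le\|\psi\|_1\le4\ell\varepsilon a_\xi.\tag{12}$$
In particular, Proposition 3.5 applies to $D_\xi:=W_2(\gamma_T^{\nu_\xi},\gamma_T^{\nu_*})$ whenever $\xi\ne0$, while $D_0=0$.

*Step 2: The mixtures.* Given random variables $\xi^{(0)},\xi^{(1)}$ in $[-1,1]$, let $\Pi_i$ be the law of $\nu_\xi$ when $\xi_1,\dots,\xi_N$ are independent copies of $\xi^{(i)}$. After applying $R_*$, the sample points have the density $1+\zeta$. Each cell has mass $h$ regardless of $\xi$. So the allocation of the points to the cells and to the complement of $J$ is independent of $\xi$.

Condition on this allocation. Under $\mathbb P_i$, the points outside $J$ are then uniform, and different cells are independent. The $n_j$ points in cell $j$, rescaled to $(0,1)$, have the joint density
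$$\sum_{S\subseteq\{1,\dots,n_j\}}\varepsilon^{|S|}\,\mathbb E\big[(\xi^{(i)})^{|S|}\big]\prod_{l\in S}\phi(x_l).\tag{13}$$
The summands are orthogonal in $L_2$. If the moments agree up to order $2m$, then the two densities (13) have squared $L_2$-distance at most $4\sum_{r>2m}\binom{n_j}r\varepsilon^{2r}$. Their total variation distance is at most half their $L_2$-distance.

We sum over the cells and average over the allocation. Jensen's inequality and $\mathbb E\binom{n_j}r=\binom nrh^r$ give
$$\mathrm{TV}(\mathbb P_0,\mathbb P_1)\le N\Big(\sum_{r>2m}\frac{(nh\varepsilon^2)^r}{r!}\Big)^{1/2}.\tag{14}$$

*Step 3: Proof of (iii).* Fix $\varepsilon:=\min\{\frac14,\frac{\varepsilon_0}2\}$, let $\xi^{(0)}:=0$, and let $\xi^{(1)}$ be a fair random sign. By (13), the conditional laws coincide unless some cell contains at least two points. Thus $\mathrm{TV}(\mathbb P_0,\mathbb P_1)\le Nn^2h^2$, which tends to zero as $N\to\infty$ for fixed $n$.

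Under $\Pi_0$, we have $D_\xi=0$. Under $\Pi_1$, we have $a_\xi=1$, so (12) and Proposition 3.5 give $D_\xi\ge c-Ch$ with constants independent of $n$ and $N$. For large $N$, Lemma 3.2 yields (iii).

*Step 4: Proof of (ii).* Let $B_0:=\|Q_*^{(k+1)}\|_\infty$, which equals $2/\lambda$ for $k=2$. Let $B>B_0$ and $M>2/\lambda$. For large $n$, we set
$$L:=\log n,\qquad N:=\big\lceil(n/L)^{1/(2k+1)}\big\rceil,\qquad\varepsilon:=c_0h^k,\qquad m:=\lceil4L\rceil,\qquad\sigma:=L^{-5/4}.$$
Then $\|\Theta-\mathrm{id}\|_{C^{k+1}}\le Cc_0$. The map $\Theta\mapsto Q_*\circ\Theta^{-1}$ is continuous at the identity in the $C^{k+1}$-norm. Hence we can fix $c_0\in(0,1]$, independently of $n$, such that all $\nu_\xi$ lie in $\mathcal T_M^{k,B}$. This is the only place where $\lambda M>2$ is used.

Take $\xi^{(0)},\xi^{(1)}$ from Lemma 3.6. We have $nh\varepsilon^2\le L$, and $L^r/r!\le(e/8)^r\le e^{-r}$ for $r>8L$. So (14) gives $\mathrm{TV}(\mathbb P_0,\mathbb P_1)\le2Nn^{-4}\le\frac14$.

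Under $\Pi_0$, Markov's inequality shows that $a_\xi\le CL^{-7/2}\log L$ with probability at least $\frac78$. On this event, (12) and Proposition 3.5 give
$$D_\xi\le C\varepsilon L^{-7/2}\log L.$$
Under $\Pi_1$, the variable $a_\xi$ has mean at least $cL^{-9/4}$ and variance at most $1/N$. By Chebyshev's inequality, it exceeds half its mean with probability at least $\frac78$. On this event $\|\psi\|_1\ge c\varepsilon L^{-9/4}\ge1/n$, and therefore
$$D_\xi\ge c\,\varepsilon L^{-13/4}-C\varepsilon h.$$

For large $n$, Lemma 3.2 thus applies with $\varrho=c\,\varepsilon L^{-13/4}$. Since $\varepsilon\ge c(L/n)^{k/(2k+1)}$ and $k/(2k+1)>\frac14$, we obtain
$$\mathcal R_n(\mathcal T_M^{k,B})\ge c\,n^{-k/(2k+1)}(\log n)^{-3}.$$
As $\mathcal R_n$ is decreasing in $n$, the bound extends to all $n\ge2$ with a smaller constant. $\square$

**Remark 3.7** (Scope of Theorem 3.1). Lemma 2.2(i) and its proof remain valid for $\lambda=0$, where $u^\nu$ is the unregularized MMD flow, see [9]. That flow can therefore be estimated with error $O(n^{-1/2})$ on all of $\mathcal T_\infty$. The same holds for the unconstrained regularized equation, so the loss comes from the Sobolev term and the constraint together.

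Our upper bounds hold for every $g_0\in\mathcal D$, whereas the lower bounds are proved for the initial measure $\delta_{-1}$. We have not determined the exact power of the logarithm in (ii). $\square$

## 4 Flows towards Interpolated Sample Quantiles

In this section, we examine the most direct way of running the flow of Theorem 2.1 on data. The initial datum $g_0\in\mathcal D$ is now arbitrary. The empirical quantile function is not in $H^1(0,1)$, so we interpolate it.

Let $X_{(1)}\le\dots\le X_{(n)}$ be the ordered sample, and put $X_{(0)}:=0$ and $X_{(n+1)}:=1$. Let $\nu_n$ be the measure whose quantile function is the piecewise linear interpolant of the points $(\frac i{n+1},X_{(i)})$. To describe the limit of the flows $g^{\nu_n}$, define
$$\varphi(r):=\begin{cases}r\log r-r+1,&0\le r\le1,\\[2pt] \frac12(r-1)^2,&r\ge1,\end{cases}\qquad\quad\bar E_\nu(u):=F_\nu(u)+\lambda\int_0^1(Q_\nu')^2\,\varphi\Big(\frac{u'}{Q_\nu'}\Big)ds$$
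for $u\in\mathcal D$, and $\bar E_\nu:=\infty$ elsewhere. For $\nu\in\mathcal T_\infty$, this functional is proper, convex and lsc. Using the quadratic branch for all $r\ge0$ would give $E_\nu$, but $\varphi(r)>\frac12(r-1)^2$ for $r<1$.

**Theorem 4.1** (Entropic limit). *Let $\nu\in\mathcal T_\infty$ and $g_0\in\mathcal D$, and let $\bar g$ be the gradient flow of $\bar E_\nu$ starting in $g_0$. Then*
$$\sup_{t\ge0}\|g^{\nu_n}(t)-\bar g(t)\|\to0\qquad\text{in probability as }n\to\infty.$$
*It holds $\bar g=g^\nu$ if and only if $g^\nu(t)'\ge Q_\nu'$ a.e. for every $t\ge0$. In particular, $\bar g\ne g^\nu$ whenever $g_0'<Q_\nu'$ on a set of positive measure.*

*Proof.* Write $q:=Q_\nu'$ and $q_n:=Q_{\nu_n}'$.

*Step 1: Spacings.* Let $\eta_1,\eta_2,\dots$ be independent standard exponential variables with partial sums $S_i$. For each $n$, the ordered sample has the same law as $(Q_\nu(S_i/S_{n+1}))_{i\le n}$, see [13]. It therefore suffices to prove almost sure convergence in this representation.

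By the strong law of large numbers, $S_{n+1}/(n+1)\to1$ and $\max_i|S_i/S_{n+1}-\frac i{n+1}|\to0$ almost surely. Hence $Q_{\nu_n}\to Q_\nu$ uniformly, and the mean value theorem gives
$$q_n(s)=(1+o(1))\,q(s)\,\eta_{\lceil(n+1)s\rceil}\qquad\text{uniformly in }s.$$
Next, apply the strong law to the indicators of $\{\eta_i\le x\}$ for rational $x$, and to $\eta_i^2$. Almost surely, the images of $\Lambda$ under $s\mapsto(s,\eta_{\lceil(n+1)s\rceil})$ converge weakly, together with their second moments, to the product of $\Lambda$ and the exponential law. Thus, almost surely,
$$\int_0^1\Phi(s,q_n(s))\,ds\to\int_0^1\mathbb E\,\Phi(s,q(s)\eta_1)\,ds\tag{15}$$
for all continuous $\Phi$ with $|\Phi(s,x)|\le C(1+x^2)$. We fix such a realization.

*Step 2: Conjugates.* Put $j(z,a):=\frac12(a+z)_+^2-\frac12a^2$. For $p,a\ge0$ and $z\in\mathbb R$, we have
$$\tfrac12(p-a)^2\ge pz-j(z,a),\qquad\text{with equality for }p=(a+z)_+.\tag{16}$$
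For $a>0$, integration against the exponential law gives
$$\bar j(z,a):=\mathbb E\,j(z,a\eta_1)=\begin{cases}a^2(e^{z/a}-1),&z\le0,\\ az+\frac12z^2,&z\ge0.\end{cases}$$
It follows that $\sup_z\{pz-\bar j(z,a)\}=a^2\varphi(p/a)$ for $p\ge0$. For $p>0$, the supremum is attained at $z=a\varphi'(p/a)$, and this $z$ satisfies $\mathbb E(a\eta_1+z)_+=p$.

*Step 3: Mosco convergence of $E_{\nu_n}$ to $\bar E_\nu$.* Since $|F_{\nu_n}-F_\nu|\le\|Q_{\nu_n}-Q_\nu\|_1\to0$ and $F_\nu$ is convex and continuous, we only have to treat the derivative terms.

Let $u_n\rightharpoonup u$ in $L_2(0,1)$ with $E_{\nu_n}(u_n)$ bounded along a subsequence. Along it, $u_n'\rightharpoonup u'$ and $u\in\mathcal D$, because $q_n$ is bounded in $L_2(0,1)$. For $z\in C([0,1])$, (15) and (16) yield
$$\liminf_n\tfrac12\|u_n'-q_n\|^2\ge\int_0^1\big(u'z-\bar j(z,q)\big)\,ds.$$
By density, this holds for all $z\in L_2(0,1)$. Choose $z=\max\{q\varphi'(u'/q),-l\}$, where $\varphi'(0):=-\infty$, and let $l\to\infty$. By monotone convergence, the right-hand side tends to $\int_0^1q^2\varphi(u'/q)\,ds$.

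For the recovery sequence, first let $u\in C^1([0,1])$ with $u'>0$. Then $z:=q\varphi'(u'/q)$ is continuous, and we set
$$u_n(s):=u(0)+\int_0^s(q_n+z)_+\,dr.$$
We have $u_n\in\mathcal D$, and (15) shows that $u_n'\rightharpoonup u'$. Hence $u_n\to u$ in $L_2(0,1)$. By the equality case in (16) and again by (15),
$$\tfrac12\|u_n'-q_n\|^2=\int_0^1\big(u_n'z-j(z,q_n)\big)\,ds\to\int_0^1q^2\varphi(u'/q)\,ds.$$
Such functions $u$ are dense in $\mathcal D$ for the $H^1$-norm, and $\bar E_\nu$ is continuous on $\mathcal D$ in this norm. A diagonal argument gives recovery sequences for all $u\in\mathcal D$.

*Step 4: Convergence of the flows.* By Theorem A.2, $g^{\nu_n}\to\bar g$ uniformly on bounded time intervals. The trajectory $\bar g$ is bounded in $H^1(0,1)$, its energy tends to the minimum, and $Q_\nu$ is the only minimizer of $\bar E_\nu$. Therefore $\bar g(t)\to Q_\nu$ in $L_2(0,1)$ as $t\to\infty$. The distances $\|g^{\nu_n}(t)-Q_{\nu_n}\|$ are decreasing in $t$, and $Q_{\nu_n}\to Q_\nu$. Hence the convergence is uniform on $[0,\infty)$.

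*Step 5: Comparison with $g^\nu$.* We have $\bar E_\nu\ge E_\nu$, with equality at $u\in\mathcal D$ exactly if $u'\ge q$ a.e. Both functionals have the minimum $F_\nu(Q_\nu)$. If $\bar g=g^\nu$, then the energy identity gives
$$\bar E_\nu(g^\nu(t))=F_\nu(Q_\nu)+\int_t^\infty\|\partial_rg^\nu(r)\|^2\,dr=E_\nu(g^\nu(t)),$$
so that $g^\nu(t)'\ge q$ for all $t\ge0$. Conversely, if this inequality holds for all $t$, then $\partial E_\nu(g^\nu(t))\subseteq\partial\bar E_\nu(g^\nu(t))$. Uniqueness of the gradient flow then gives $g^\nu=\bar g$. $\square$

**Example 4.2** (Flow from $\delta_{-1}$ to the uniform distribution). Let $Q_\nu(s)=s$ and $g_0\equiv-1$. Condition (1) holds for every $\lambda>0$, so $g^\nu$ can be estimated with error $O(n^{-1/2})$. Nevertheless, the Wasserstein gradient flows towards $\nu_n$ converge to a different curve. Since $\varphi(0)=1$, the energy identity shows that
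$$\int_0^\infty\|\partial_t\bar g\|^2\,dt=\int_0^\infty\|\partial_tg^\nu\|^2\,dt+\frac\lambda2.$$
The effect does not require atoms. It also occurs for the initial measure $\mathcal U[\frac14,\frac34]$, for which $g_0'=\frac12<Q_\nu'$. $\square$

## A Appendix

### A.1 Proof of Lemma 3.6

Lagrange interpolation at the nodes $0,1,4,\dots,m^2$ gives, for every polynomial $p$ of degree at most $m$,
$$p(\sigma^2)=\sum_{j=0}^ml_j\,p(j^2),\qquad l_j:=\prod_{0\le i\le m,\ i\ne j}\frac{\sigma^2-i^2}{j^2-i^2}.\tag{17}$$
We have $l_0>0$. For $j\ge1$, the numerator of $l_j$ has modulus at most $\sigma^2(m!)^2/j^2$, and the denominator has modulus $\frac12(m-j)!\,(m+j)!\ge\frac12(m!)^2$. Thus $|l_j|\le2\sigma^2/j^2$. Taking $p=1$ in (17), we see that
$$S:=\sum_j(l_j)_+=1+\sum_j(l_j)_-\in[1,2].$$
Let $|\xi^{(0)}|$ and $|\xi^{(1)}|$ have the laws
$$\frac1S\sum_j(l_j)_+\,\delta_{j/m}\qquad\text{and}\qquad\frac1S\Big(\delta_{\sigma/m}+\sum_j(l_j)_-\,\delta_{j/m}\Big),$$
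respectively, and attach independent fair signs. All odd moments vanish, and the even moments up to order $2m$ agree by (17). Finally,
$$\mathbb E|\xi^{(0)}|\le\sum_{j=1}^m\frac{2\sigma^2}{jm}\le\frac{2\sigma^2(1+\log m)}m,\qquad\mathbb E|\xi^{(1)}|\ge\frac\sigma{Sm}\ge\frac\sigma{2m}.\qquad\square$$

### A.2 Material from [3] and [5]

**Theorem A.1** ([5, Chapter III]). *Let $E$ be proper, convex and lsc on a Hilbert space, and let $g_0\in\overline{\operatorname{dom}E}$. Then there is a unique continuous curve $g$ on $[0,\infty)$, locally absolutely continuous on $(0,\infty)$, with $g(0)=g_0$ and $\partial_tg\in-\partial E(g)$ a.e. The distance between two such curves is decreasing in $t$, the speed $\|\partial_tg\|$ is decreasing outside a null set, and $E(g(t))\to\inf E$. If $g_0\in\operatorname{dom}E$, then*
$$E(g(t_1))-E(g(t_2))=\int_{t_1}^{t_2}\|\partial_tg\|^2\,dt\qquad\text{for }0\le t_1\le t_2.$$

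**Theorem A.2** ([3, Chapter 3]). *Let $E_n,E$ be proper, convex and lsc on a Hilbert space. Assume that $E_n$ converges to $E$ in the sense of Mosco: $u_n\rightharpoonup u$ implies $\liminf_nE_n(u_n)\ge E(u)$, and every $u$ is the strong limit of a sequence $u_n$ with $E_n(u_n)\to E(u)$. If $g_0$ lies in the domains of all these functionals, then the gradient flows of $E_n$ starting in $g_0$ converge to that of $E$, uniformly on bounded time intervals.*
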